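# How Wrong Can the Pilot Be? A Sharp Steepness Threshold for the Debiased Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonalized newsvendor rule of Lyu (2025) fits a log-linear sieve to demand and corrects the fitted risk with a score term. Its analysis presumes that the fitted model, or *pilot*, is close to the truth. We ask what the pilot must actually satisfy. For B-splines of order $k$ on $N$ equal cells, the answer depends on its *steepness* $\tau$, the largest difference between adjacent natural parameters. There is an explicit threshold $\tau_k\approx\pi\tan(\pi/2k)$, about $1.301$ for cubic splines.

With exact moments and bounded demand densities, the worst-case regret has order $N^{-2}$ below the threshold, $N^{-1}$ at it, and $1$ above it. Below it, the pilot may be wrong by a factor exponential in $N$. Above it, debiasing can turn a consistent decision into an order tending to zero, even in a correctly specified model. The proof rests on a comparison principle for inverse Gram matrices. It also determines the sharp growth condition on a weight under which weighted spline projections are bounded in the maximum norm.

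## 1 Introduction

Predict-then-optimize methods pass the errors of a fitted model on to the decision. Lyu (2025) proposes to reduce this effect by adding a Neyman-orthogonal correction to the model-based risk. For the newsvendor, the model is an exponential family with a growing basis, and a neural network supplies its natural parameters.

Orthogonality is a statement about a derivative at the true parameter. It says little about a network that is badly wrong at some covariates, or that makes the density fall steeply where data are scarce. The correction also inverts a Hessian that degenerates as the basis grows. This raises a global question: **for which pilots does the corrected objective produce the right order?**

We answer it for spline sieves with equally spaced knots, and make three contributions.

First, we write the corrected risk as the expectation of a weighted projection of the cost, with the pilot as weight. We prove that among weights of a given steepness, the pure exponential is the worst. This gives the exact order of the largest projection norm for every spline order and every steepness.

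Second, we determine the worst-case regret in all three regimes. The rule is uniformly consistent if and only if $\tau\le\tau_k$. Convergence of the pilot in Kullback–Leibler divergence is neither necessary nor sufficient for consistency.

Third, below the threshold we bound the regret with estimated moments. The bound needs neither a consistent pilot nor cross-fitting, and its estimation term does not grow with the basis.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the comparison principle, Section 5 states the threshold results, and Section 6 treats estimated moments. Section 7 concludes. The longer proofs are in the appendices.

## 2 Literature Review

**Orthogonal Learning and Log-Linear Sieves.** The guarantees of Chernozhukov et al. (2018) and Foster and Syrgkanis (2023) are expressed through the first-stage error. Lyu (2025) follows this approach and states the rate $J^{-2s}+Jn^{-2\beta/(2\beta+d)}$ for $J$ basis functions. We use that paper's objective but none of its bounds. The classical theory of logspline models assumes a bounded log-density (Stone, 1990; Barron and Sheu, 1991). Correcting a pilot density to match moments appears in Efron and Tibshirani (1996). Han, Hu and Shen (2023) obtain nonparametric newsvendor rates by minimizing the cost directly.

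**Stability of Spline Projections.** Shadrin (2001) proved that the unweighted projection is bounded in the maximum norm for arbitrary knots. Huang (2003) and Keryan and Passenbrunner (2020) treat weights bounded above and below. Kounchev and Render (2020) bound weighted projections of order two by diagonal dominance. Graded weights also appear in finite element stability (Diening, Storn and Tscherpel, 2021).

The decay estimate of Demko (1977) yields boundedness for sufficiently small steepness, but does not locate the transition. To our knowledge, neither the exact threshold nor the comparison principle has appeared before. The closest analogue is the work of Friedland and Micchelli (1978) on critical mesh ratios for spline interpolation.

**Total Positivity.** We use the four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980), a known inequality for minors (see Skandera, 2004), and the theory of cardinal exponential splines (Micchelli, 1976; Schoenberg, 1976). Our comparison principle is in the spirit of Markov's theorem that the zeros of orthogonal polynomials move monotonically with the weight.

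## 3 Problem Formulation

### 3.1 The Newsvendor Problem

Until Section 6 we fix the covariate and suppress it. Demand $Y$ has law $P$ on $[0,1]$. For a critical ratio $\alpha\in(0,1)$, the order $z\in[0,1]$ costs
$$c_z(y)=\alpha(y-z)^++(1-\alpha)(z-y)^+=\alpha(y-z)+(z-y)^+.$$
The risk is $R^*(z)=\mathbb E\,c_z(Y)$, a minimizer is $z^*$, and the regret is $\mathcal E(z)=R^*(z)-R^*(z^*)$.

### 3.2 The Sieve and the Orthogonalized Risk

Fix $k\ge2$. For $i\in\mathbb Z$, let $B_i$ be the cardinal B-spline of order $k$ (degree $k-1$) supported on $[i-k,i]$. With $\xi_i=i-k/2$, we have $\sum_iB_i=1$ and $\sum_i\xi_iB_i(t)=t$. Put $J=N+k-1$ and
$$\mathbf B(y)=(B_1(Ny),\dots,B_J(Ny))^\top,\qquad f_\theta(y)=\exp(\theta^\top\mathbf B(y)-A(\theta)),$$
where $A$ normalizes the density on $[0,1]$. Write $R(z,\theta)=\int c_zf_\theta$, $\mathcal H=\nabla^2A(\theta)$ and $\mu=\mathbb E\,\mathbf B(Y)$.

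**Definition 3.1 (Orthogonalized Rule; Lyu, 2025, Algorithm 1).** Given a pilot $\theta$ and an estimate $\hat m$ of the expected score $\nabla A(\theta)-\mu$, the order $\hat z$ is any minimizer of
$$\widetilde R(z)=R(z,\theta)-\nabla_\theta R(z,\theta)^\top\mathcal H^{+}\hat m .$$

The pseudoinverse is needed because the constant vectors form the kernel of $\mathcal H$. Only the zero-sum component of $\hat m$ matters, so we write $\hat m=\nabla A(\theta)-\hat\mu$ with $\sum_i\hat\mu_i=1$. The moments are *exact* if $\hat\mu=\mu$.

**Definition 3.2 (Steepness).** For $\tau\ge0$, let $\Theta_\tau=\{\theta\in\mathbb R^J:\max_i|\theta_{i+1}-\theta_i|\le\tau\}$.

For $\theta\in\Theta_\tau$, the B-spline derivative formula shows that $\log f_\theta$ is $\tau N$-Lipschitz. The ratio $\max f_\theta/\min f_\theta$ can be as large as $e^{\tau N}$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $k,\tau,\alpha$, and on a demand density when one is fixed. They never depend on $N$.

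## 4 Methodology: Debiasing as a Weighted Projection

### 4.1 An Exact Representation

Let $\Pi_\theta$ be the $L^2(f_\theta)$ projection onto the span of $\mathbf B$. For a spline $s^\top\mathbf B$, define $\hat\mu[s^\top\mathbf B]=s^\top\hat\mu$.

**Proposition 4.1 (Projection Form).** *For every pilot, $\widetilde R(z)=\hat\mu[\Pi_\theta c_z]$. With exact moments, $\widetilde R(z)=\mathbb E[(\Pi_\theta c_z)(Y)]$.*

*Proof.* We have $\nabla_\theta R=\operatorname{Cov}_\theta(\mathbf B,c_z)$ and $\mathcal H=\operatorname{Cov}_\theta(\mathbf B)$. The least-squares formula therefore gives
$$\Pi_\theta c_z=R(z,\theta)+\nabla_\theta R^\top\mathcal H^+(\mathbf B-\nabla A).$$
Apply $\hat\mu[\cdot]$ and use $\hat\mu[1]=1$. □

### 4.2 The Comparison Principle

Rescale by $t=Ny$. For a positive continuous weight $w$, let $\Pi_w$ be the $L^2([0,N],w)$ projection onto the span of $B_1,\dots,B_J$. Its Gram matrix is $(G_w)_{ij}=\int_0^NB_iB_jw$.

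Let $\mathcal W_\tau$ be the set of positive functions on $\mathbb R$ whose logarithm is $\tau$-Lipschitz. Each pilot in $\Theta_\tau$ gives such a weight, after rescaling and extension by constants.

**Theorem 4.1 (Comparison of Weights).** *If $v/w$ is nondecreasing, then for all $i<j$,*
$$\frac{|(G_w^{-1})_{ij}|}{(G_w^{-1})_{jj}}\le\frac{|(G_v^{-1})_{ij}|}{(G_v^{-1})_{jj}}.$$

See Appendix A.1. The proof uses only total positivity, so it also holds for arbitrary knots. Taking $v(t)=e^{\tau t}$ reduces the whole class $\mathcal W_\tau$ to one weight.

## 5 Theoretical Analysis

### 5.1 The Critical Steepness

**Definition 5.1.** Let $\tau_k$ be the smallest positive zero of
$$D_k(\tau)=\sum_{\omega=\pi,3\pi,5\pi,\dots}\frac{\cos\big(k\arctan(\tau/\omega)\big)}{\omega^k(\omega^2+\tau^2)^{k/2}}.$$

**Theorem 5.1 (Sharp Stability Threshold).** *The zero $\tau_k$ exists and satisfies*
$$\pi\tan\frac{\pi}{2k}<\tau_k<\pi\tan\Big(\frac{\pi}{2k}+\frac{3}{k\,9^{k}}\Big).\tag{1}$$
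*There is a continuous nondecreasing function $\rho=\rho(\tau)>0$ such that*
$$\sup_{w\in\mathcal W_\tau}\|\Pi_w\|_{L^\infty\to L^\infty}\asymp1+\rho+\dots+\rho^{N-1}.$$
*We have $\rho<1$, $\rho=1$ or $\rho>1$ according as $\tau<\tau_k$, $\tau=\tau_k$ or $\tau>\tau_k$. The weight $e^{\tau t}$ attains the displayed order.*

Appendix A.3 contains the proof. The series gives $\tau_2\approx3.212$, $\tau_3\approx1.816$ and $\tau_4\approx1.301$. By (1), $\tau_k\sim\pi^2/(2k)$, so smoother sieves tolerate less steepness.

### 5.2 Main Regret Theorem

Let $\mathcal E_N(\tau,\mathcal P)$ be the supremum of $\mathcal E(\hat z)$ over $P\in\mathcal P$, $\theta\in\Theta_\tau$ and minimizers $\hat z$, with exact moments.

**Theorem 5.2 (Three Regimes).** *As $N\to\infty$, $\mathcal E_N(\tau,\mathcal P)$ has the following exact orders.*

| Class $\mathcal P$ | $\tau<\tau_k$ | $\tau=\tau_k$ | $\tau>\tau_k$ |
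|---|---|---|---|
| All laws on $[0,1]$ | $N^{-1}$ | $N^{-1}$ | $1$ |
| Densities bounded by $2$ | $N^{-2}$ | $N^{-1}$ | $1$ |

At the threshold the projections are unbounded, but the decision is still consistent. The reason is that the newsvendor cost differs from a spline only near its kink.

Above the threshold, the failure does not require a poor pilot or an irregular demand law.

**Theorem 5.3 (Debiasing Can Destroy a Good Decision).** *Let $\tau>\tau_k$. There is an integer $r=r(k,\tau)\ge0$ with the following property. For every positive density $f\in C^{r+1}[0,1]$ with $f^{(r)}(0)\ne0$, there are pilots $\theta_N\in\Theta_\tau$ such that:*

1. *$D_{\rm KL}(f\|f_{\theta_N})=O(N^{-1}\log^2N)$;*
2. *the plug-in order, which minimizes $R(\cdot,\theta_N)$, has regret $O(N^{-2}\log^2N)$;*
3. *with exact moments, every orthogonalized order satisfies $\hat z=O(N^{-1}\log N)$, so its regret tends to $\mathcal E(0)>0$.*

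Both theorems are proved in Appendix B. Whatever the value of $r$, Theorem 5.3 applies to $f(y)\propto e^{-y}$, which belongs to the sieve for every $N$. The pilots are accurate except on $O(\log N)$ cells in the lower tail.

**Remark 5.1 (Other Costs).** Below the threshold, regret $O(1/N)$ holds for any decision set and any cost that is uniformly Lipschitz in $y$. Such costs are within $O(1/N)$ of a spline, and Proposition 4.1 and Theorem 5.1 apply unchanged.

## 6 Application: The Contextual Newsvendor with Estimated Moments

Define the cumulative moment error $\varepsilon=\max_j|\sum_{i\le j}(\hat\mu_i-\mu_i)|$.

**Theorem 6.1 (Regret for an Arbitrary Pilot).** *Let $\tau<\tau_k$, and let demand have a bounded density $f\ge\underline f>0$. For every $\theta\in\Theta_\tau$ and every $\hat\mu$, each minimizer or stationary point $\hat z$ of $\widetilde R$ satisfies*
$$\mathcal E(\hat z)\le\frac{C(k,\tau)}{\underline f}\Big(\varepsilon+\frac{\min\{\|f\|_\infty,\|f-f_\theta\|_\infty\}}{N}\Big)^2 .$$

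The bound is deterministic, so the pilot and the moments may come from the same data.

For a concrete rate, take $n$ i.i.d. observations with $X\in[0,1]^d$. Assume that the conditional densities are uniformly bounded above and away from zero. Assume also that the conditional distribution function $F(y\mid x)$ is $\beta$-Hölder in $x$, uniformly in $y$, with $\beta\in(0,1]$. Divide $[0,1]^d$ into $\ell^d$ equal cubes, where $\ell=\lceil n^{1/(2\beta+d)}\rceil$. Let $\hat\mu(x)$ average $\mathbf B(Y_i)$ over the observations in the cube containing $x$. In an empty cube, use any probability vector.

**Corollary 6.1.** *Let $\tau<\tau_k$, and let $\hat\theta(x)\in\Theta_\tau$ be any measurable function of $x$ and the whole sample. At an independent covariate, the expected regret is*
$$O\big(N^{-2}+n^{-2\beta/(2\beta+d)}\big),$$
*with a constant that also depends on $d$ and the assumed bounds.*

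See Appendix B.4. Every $N\ge n^{\beta/(2\beta+d)}$ gives the usual nonparametric rate, even with an untrained network. The constraint can be imposed in the output layer by setting $\theta_{i+1}-\theta_i=\tau\tanh u_i(x)$.

## 7 Conclusion

For spline sieves, the orthogonalized newsvendor is uniformly consistent exactly when the steepness bound is at most $\tau_k$. For cubic splines, it suffices to keep adjacent network outputs within $1.3$ of each other. Beyond the threshold, even exact moments and a consistent pilot do not protect the decision.

**Future Directions.** Our threshold concerns scalar, bounded demand and equally spaced knots. Theorem 4.1 is a starting point for unequal or repeated knots. Multivariate demand appears to need another method, because the total positivity argument uses the order of the real line.

## A Analysis of the Weighted Projection

For $w\in\mathcal W_\tau$, write $G=G_w$, $w_i=w(i)$, and
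$$U_{ij}=\frac{G_{ij}}{\sqrt{w_iw_j}},\qquad T_{ij}=(G^{-1})_{ij}w_j=(U^{-1})_{ij}\sqrt{w_j/w_i}.$$
Then
$$\Pi_wg=\sum_{i,j}B_i\,T_{ij}\int_0^NgB_j\frac{w}{w_j},\tag{2}$$
and $w/w_j\asymp1$ on the support of $B_j$. By Lemma C.1, $T_{jj}\asymp1$ and $|(U^{-1})_{ij}|\lesssim\delta^{|i-j|}$ for some $\delta=\delta(k,\tau)\in(0,1)$. We may enlarge $\delta$ when convenient.

### A.1 Proof of Theorem 4.1

For increasing index tuples $I,S$ of length $p$, let $M[I,S]$ denote the corresponding minor of a matrix $M$. The symbols $\vee,\wedge$ denote coordinatewise maximum and minimum.

**Step 1: Write the minors as integrals.** For $x\in[0,N]^p$, put $\mathsf B_I(x)=\det(B_{i_a}(x_b))_{a,b}$ if $x_1<\dots<x_p$, and $\mathsf B_I(x)=0$ otherwise. All minors of a B-spline collocation matrix are nonnegative (de Boor, 1976). Lemma C.2, applied to the collocation matrix at the points of $x$ and $y$, gives
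$$\mathsf B_I(x)\,\mathsf B_S(y)\le\mathsf B_I(x\vee y)\,\mathsf B_S(x\wedge y)\qquad\text{when }I\ge S.\tag{3}$$

Let $W(x)=\prod_aw(x_a)$ and $V(x)=\prod_av(x_a)$. Andréief's identity states that $G_w[I,S]=\int\mathsf B_I\mathsf B_SW$. In particular, $G_w$ is totally nonnegative.

**Step 2: Compare the integrals.** Let $\hat\imath$ be the tuple $(1,\dots,J)$ with $i$ deleted. Then $\hat\imath\ge\hat\jmath$ for $i<j$. Since $v/w$ is nondecreasing, $W(x)V(y)\le V(x\vee y)W(x\wedge y)$. Together with (3), this shows that
$$f_1=\mathsf B_{\hat\imath}\mathsf B_{\hat\jmath}W,\quad f_2=\mathsf B_{\hat\jmath}^2V,\quad f_3=\mathsf B_{\hat\imath}\mathsf B_{\hat\jmath}V,\quad f_4=\mathsf B_{\hat\jmath}^2W$$
satisfy the hypothesis of the four functions theorem, stated in Appendix C. Hence
$$G_w[\hat\imath,\hat\jmath]\,G_v[\hat\jmath,\hat\jmath]\le G_v[\hat\imath,\hat\jmath]\,G_w[\hat\jmath,\hat\jmath].$$
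The cofactor formula $|(G^{-1})_{ij}|=G[\hat\imath,\hat\jmath]/\det G$ finishes the proof. □

Lemma C.2 also gives $G[\hat\imath,\hat\jmath]G[\hat l,\hat l]\le G[\hat\imath,\hat l]G[\hat l,\hat\jmath]$ for $i\le l\le j$. Thus, for $w\in\mathcal W_\tau$,
$$|T_{ij}|\lesssim|T_{il}|\,|T_{lj}|\qquad(i\le l\le j).\tag{4}$$

### A.2 The Exponential Weight

Define
$$a_l=\int_{\mathbb R}B_0(t)B_l(t)e^{\tau(t-l/2)}dt,\qquad a(\zeta)=\sum_{|l|<k}a_l\zeta^l.$$

We use the following theorem of Micchelli (1976) and Schoenberg (1976). *If $Q$ is the convolution of $p\ge3$ functions $e^{\sigma_jt}1_{[0,1]}(t)$ with real $\sigma_j$, then $\sum_{l=1}^{p-1}Q(l)\zeta^{l-1}$ has $p-2$ simple negative zeros.*

The sequence $a_l$ samples the autocorrelation of $B_0(t)e^{\tau t/2}$. It is therefore even and proportional to $Q(l+k)$, where the exponents are $\pm\tau/2$, each repeated $k$ times. So $a$ has $2k-2$ simple negative zeros. This set has even size and is invariant under inversion, so it excludes $-1$. Write the zeros as $-q_h^{\pm1}$, with $1>q_1>\dots>q_{k-1}>0$, and define
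$$q=q_1,\qquad \rho=q\,e^{\tau/2}.$$
Enlarge $\delta$ so that $q_h\le\delta q$ for $h\ge2$.

**Lemma A.1 (Dominant Mode).** *There are $\gamma\ne0$ and a sequence $b_i=(-\rho)^{-i}(\gamma+O(q^{2i}))$, depending only on $k$ and $\tau$, with the following property. Suppose $w\in\mathcal W_\tau$ equals $e^{\tau t}$ on $[0,L+k]$, for an integer $1\le L\le N$. Then for $1\le i\le j\le L+k-1$,*
$$T_{ij}=(-\rho)^jb_i+O\big(\rho^{j-i}(\delta^{j-i}+q^{2(L-j)})\big).\tag{5}$$
*In particular, $|T_{ij}|\lesssim\rho^{j-i}$ in this range.*

*Proof.* **Step 1: The line.** By residues, the Laurent coefficients of $1/a$ on the unit circle are
$$\Gamma_l=\sum_h\gamma_h(-q_h)^{|l|},$$
with every $\gamma_h\ne0$. Set $\gamma=\gamma_1$.

**Step 2: The half-line.** Let $U^\infty$ be the matrix $U$ for the weight $e^{\tau t}$ on $[0,\infty)$, and let $Z$ be its inverse. The entries of $Z$ are bounded by Lemma C.1. For $i\ge k$ we have $U^\infty_{ij}=a_{j-i}$. Hence
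$$U^\infty(\Gamma_{i-j})_{i\ge1}=\mathbf e_j+d^j,$$
where $d^j$ is supported on the rows $l<k$. Those rows involve only finitely many columns. Step 1 therefore gives $d^j_l=(-q)^jd_l+O((\delta q)^j)$ for some constants $d_l$. Applying $Z$ yields
$$Z_{ij}=\Gamma_{i-j}-\sum_{l<k}Z_{il}d_l^j.\tag{6}$$

For $i<k$, this gives $|Z_{ij}|\lesssim q^j$. By symmetry, $|Z_{il}|\lesssim q^i$ for $l<k$ and all $i$. Substituting back into (6), we obtain $|Z_{ij}|\lesssim q^{|i-j|}$ and, for $i\le j$,
$$Z_{ij}=(-q)^j\Big[\gamma(-q)^{-i}-\sum_{l<k}Z_{il}d_l\Big]+O((\delta q)^{j-i}).\tag{7}$$
Define $b_i$ as $e^{-\tau i/2}$ times the bracket. It has the stated form.

**Step 3: The finite interval.** The first $L$ rows of $U$ and $U^\infty$ agree. For $j<L+k$, define $x^j\in\mathbb R^J$ by $x_i^j=Z_{ij}$ for $i<L+k$ and $x^j_i=0$ otherwise. Then $Ux^j=\mathbf e_j+s^j$, where $s^j$ is supported on
$$\Lambda=\{L+1,\dots,L+2k-2\}\cap[1,J]$$
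and has entries $O(q^{L-j})$. Thus
$$(U^{-1})_{ij}=x_i^j-\sum_{l\in\Lambda}(U^{-1})_{il}s_l^j.$$

For $i\in\Lambda$, this gives $|(U^{-1})_{ij}|\lesssim q^{L-j}$. Using symmetry and substituting back, we find $(U^{-1})_{ij}=Z_{ij}+O(q^{2L-i-j})$ for $i,j<L+k$. Multiply by $e^{\tau(j-i)/2}$ and use (7) to obtain (5). □

### A.3 Proof of Theorem 5.1

**Step 1: Upper bound.** For $w\in\mathcal W_\tau$, the ratio $e^{\tau t}/w(t)$ is nondecreasing. Theorem 4.1 and Lemma A.1 with $L=N$ give $|T_{ij}|\lesssim\rho^{j-i}$ for $i\le j$. The reflection $t\mapsto N-t$ preserves $\mathcal W_\tau$ and reverses the basis. Therefore
$$|T_{ij}|\lesssim\rho^{|i-j|}\qquad\text{for all }i,j\text{ and }w\in\mathcal W_\tau.\tag{8}$$
The upper bound follows from (2).

**Step 2: Lower bound.** For each $j$, choose a cell of $[0,N]$ on which $B_j$ is active. Choose a function $\varphi_j$ supported on that cell, with $\|\varphi_j\|_\infty\lesssim1$ and $\int\varphi_jB_l=1_{j=l}$. This is possible because the active B-splines are linearly independent on a cell.

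For fixed $i$, the function $g=\sum_j\operatorname{sign}(T_{ij})\varphi_jw_j/w$ is uniformly bounded. The $i$th coefficient of $\Pi_wg$ is $\sum_j|T_{ij}|$. Spline coefficients are bounded by a constant times the maximum norm, so $\|\Pi_w\|\gtrsim\sum_j|T_{ij}|$.

For $w=e^{\tau t}$, (5) provides a constant $K$ such that
$$|T_{ij}|\asymp\rho^{j-i}\qquad\text{if }\min\{i,\ j-i,\ N-j\}\ge K.\tag{9}$$
Together with $\|\Pi_w\|\ge1$, this proves the lower bound.

**Step 3: Monotonicity.** Let $\tau'<\tau$. Theorem 4.1 and (9) give $\rho(\tau')^l\lesssim\rho(\tau)^l$ for arbitrarily large $l$. Hence $\rho$ is nondecreasing. It is continuous because the zeros of $a$ are, and $\rho(0)=q<1$.

**Step 4: The equation for the threshold.** Let $\chi=\sum_l(-1)^lB_l$. Then $a(-e^{\tau/2})=\int B_0\chi e^{\tau t}dt$, which is entire in $\tau$. The centered B-spline $\bar B$ satisfies
$$\int\bar B(t)e^{st}dt=\Big(\frac{2\sinh(s/2)}{s}\Big)^k,\qquad\sum_l(-1)^l\bar B(t-l)=\sum_{\omega\in\pi(2\mathbb Z+1)}\Big(\frac{2\sin(\omega/2)}{\omega}\Big)^ke^{\mathrm i\omega t}.$$
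Integrating termwise and pairing $\pm\omega$ gives
$$a(-e^{\tau/2})=2\big(4e^{-\tau/2}\cosh(\tau/2)\big)^kD_k(\tau).\tag{10}$$

**Step 5: Proof of (1).** For $0\le\tau\le\pi\tan(\pi/2k)$, all terms of $D_k$ are nonnegative and the second is positive.

Now let $\eta=3\cdot9^{-k}$, $\vartheta=(\pi/2+\eta)/k$ and $\tau=\pi\tan\vartheta$. Then
$$\pi^k(\pi^2+\tau^2)^{k/2}D_k(\tau)\le-\sin\eta+\sec^k\vartheta\sum_{l=3,5,\dots}l^{-2k}.$$
Convexity of $-\log\cos$ gives $\sec^k\vartheta\le\sec^2(\pi/4+1/54)<2.1$. The sum is at most $81(\pi^4/96-1)9^{-k}<1.2\cdot9^{-k}$. Since $\sin\eta>2.9\cdot9^{-k}$, the right side is negative. This proves existence and (1).

**Step 6: Identify the crossing.** If $\rho=1$, then $-e^{\tau/2}=-1/q$ is a zero of $a$, so $D_k(\tau)=0$. Thus $\rho<1$ on $[0,\tau_k)$.

At $\tau_k$, (10) gives $e^{\tau_k/2}=1/q_h$ for some $h$, so $\rho(\tau_k)\ge1$. Continuity gives $\rho(\tau_k)=1$. Finally, $\{\rho=1\}$ is an interval contained in the zero set of a nonzero entire function. It is therefore a single point. □

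## B Analysis of the Newsvendor Decision

We work in knot units. Demands, orders, risks and regrets are multiplied by $N$, and densities are divided by $N$. Moments are exact until Appendix B.4. Put $\Delta(z)=\widetilde R(z)-R^*(z)$ and
$$g_z(t)=(z-t)^+-\sum_{i\in\mathbb Z}(z-\xi_i)^+B_i(t).$$
Since the B-splines reproduce affine functions, $g_z$ vanishes for $|t-z|\ge k/2$. Also $|g_z|\le k/2$, and $c_z-g_z$ is a spline. Proposition 4.1, (2) and (8) give
$$\Delta(z)=\int(\Pi_wg_z-g_z)\,dP,\qquad|(\Pi_wg_z-g_z)(t)|\lesssim\rho^{|t-z|}.\tag{11}$$

### B.1 The Oscillating Error

Define
$$\phi(t)=\sum_{j\in\mathbb Z}(-\rho)^je^{\tau(t-j)}B_j(t),\qquad\Phi(z)=\int_{\mathbb R}g_z\phi,\qquad\kappa(z)=\sum_{1\le i\le z}b_i\mu_i.$$
Then $\Phi(z+1)=-\rho\Phi(z)$. Moreover, $\int\phi B_i=(-\rho)^ia(-q)=0$ for every $i$. A second difference in $z$ turns the sum in $g_z$ into a finite sum, so
$$\Phi(z+h)-2\Phi(z)+\Phi(z-h)=\int(h-|t-z|)^+\phi(t)\,dt.$$
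As $\phi$ is continuous and nonzero, $\Phi\not\equiv0$. Consequently, every closed interval of length $2$ contains points $z_+$ and $z_-$ with
$$\pm\Phi(z_\pm)\gtrsim\rho^{z_\pm}.\tag{12}$$

**Lemma B.1.** *Let $\tau\ge\tau_k$. Suppose $w\in\mathcal W_\tau$ equals $e^{\tau t}$ on $[0,L+k]$, and $w\asymp w(L)$ on $[L,\infty)$. Suppose $P$ has density $O(1/N)$. Then*
$$\Delta(z)=\kappa(z)\Phi(z)+O\Big(\frac1N\sum_{0\le l\le z}(\rho\delta)^l+\rho^zq^{2(L-z)}\Big)\qquad(2k\le z\le L-2k),\tag{13}$$
$$|\Delta(z)|\lesssim\rho^L\delta^{z-L}+1/N\qquad(L+2k\le z\le N).\tag{14}$$

*Proof.* We have $\mu_i=O(1/N)$ and $\sum_i\mu_i=1$. By (2) and (11),
$$\Delta(z)=\sum_j\sigma_j\int_0^Ng_zB_j\frac w{w_j}+O(1/N),\qquad\sigma_j=\sum_i\mu_iT_{ij}.$$
The integrals are bounded and vanish unless $|j-z|<2k$.

For (13), first take $i>j$. Then $w_j\lesssim w_i$, so $|T_{ij}|\lesssim\delta^{i-j}$, and these terms contribute $O(1/N)$ to $\sigma_j$. By (5), the terms $i\le j$ contribute $(-\rho)^j\kappa(j)$ plus the stated error. Replacing $\kappa(j)$ by $\kappa(z)$ costs $O(1/N)$. Summing over $j$ produces $\kappa(z)\Phi(z)$.

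For (14), the relevant indices satisfy $j\ge L$. If $i\ge L$, then $|T_{ij}|\lesssim\delta^{|i-j|}$. If $i<L$, then (4) and (8) give $|T_{ij}|\lesssim\rho^L\delta^{j-L}$. Sum against $\mu_i$. □

### B.2 Proof of Theorem 5.3

**Step 1: Choose $r$.** On $[0,\infty)$, the function $\psi=\sum_{i\ge1}b_iB_i$ is nonzero and is $O(\rho^{-t})$, with $\rho>1$. Its Laplace transform is analytic near zero and is not identically zero. Let $r$ be the least integer with $\int_0^\infty t^r\psi\ne0$. Taylor's formula gives
$$\sum_{i=1}^Jb_i\mu_i=\frac1N\int_0^N\psi(t)f(t/N)\,dt=c_fN^{-r-1}+O(N^{-r-2}),\qquad c_f\ne0.\tag{15}$$
This sum differs from $\kappa(z)$ by $O(\rho^{-z})$.

**Step 2: Construct the pilot.** Let $L=\lceil K\log N\rceil$, with $K$ fixed below, and let $i_0=L+2k$. Set
$$\theta_i=\log f(\min\{i/N,1\})\quad(i\ge i_0),\qquad\theta_i=\theta_{i_0}-\tau(i_0-i)\quad(i<i_0).$$
For large $N$, this pilot lies in $\Theta_\tau$. A constant multiple of its weight satisfies Lemma B.1.

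The difference $\sum_i\theta_iB_i(t)-\log f(t/N)$ is $O(1/N)$ for $t\ge i_0$. For $t<i_0$, it lies between $-O(L)$ and $O(L/N)$. In the original units, $A(\theta)$ and $\|f-f_\theta\|_1$ are therefore $O(L/N)$, and the divergence is $O(L^2/N)$.

In either system of units, if demand has distribution function $F$ and density at least $\underline f$, then
$$\mathcal E(z)=\int_{z^*}^z(F-\alpha)\le(F(z)-\alpha)^2/\underline f.\tag{16}$$
At the plug-in order, $|F-\alpha|\le\|f-f_\theta\|_1$. This proves claims 1 and 2.

**Step 3: Locate the minimizers.** By (12), choose $z_1\in[L/2,L/2+2]$ with $-\operatorname{sign}(c_f)\Phi(z_1)\gtrsim\rho^{z_1}$. Put $\nu=\max\{\delta,1/\rho,q\}^{1/2}<1$. Equations (13) and (15) give, for some $c_1>0$,
$$\Delta(z_1)\le-\rho^{z_1}\big(c_1N^{-r-1}-O(L\nu^L)\big).$$
Fix $K$ so large that the right side is at most $-N^2$ for all large $N$. Since $0\le R^*\le N$, we get $\widetilde R(z_1)\le N-N^2$.

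Choose $K'\ge2$ with $\rho\delta^{K'-1}\le1$. By (14), $\widetilde R(z)\ge-O(1)$ for $z\ge K'L$. Every minimizer thus lies below $K'L$. Dividing by $N$ proves claim 3. □

### B.3 Proof of Theorem 5.2

**Step 1: Upper bounds.** Regret is at most $2\sup_z|\Delta(z)|$. By (11), this is $O(1)$ for every $P$ when $\rho\le1$. It is $O(1/N)$ when $\rho<1$ and the density is at most $2/N$. Divide by $N$ to return to the original units, where regret never exceeds $1$.

**Step 2: Lower bounds valid for every pilot.** On a cell with midpoint $t_0$, choose a function $p$ with $|p|\le1/2$ that is orthogonal to polynomials of degree below $k$. Choose it to have integral $c_2>0$ over the left half of the cell. This is possible, with $c_2$ depending only on $k$, because the indicator of that half is not a polynomial. Extend $p$ by zero.

Let $g$ be a density that equals a constant $v$ on this cell and has $\alpha$-quantile $t_0$. The densities $g\pm vp$ have the same moments, and hence the same objective $\widetilde R$. Their distribution functions equal $\alpha\pm c_2v$ at $t_0$ and have slope at most $2v$ on the cell. By the identity in (16), every order has regret $\gtrsim v$ under one of the two laws.

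For unrestricted laws, take an interior cell and $v=\min\{\alpha,1-\alpha\}$. For bounded densities, take a cell containing $\alpha N$, $v=1/N$, and $g=(1+O(1/N))/N$ elsewhere. In the original units, these choices give the lower bounds $N^{-1}$ and $N^{-2}$.

**Step 3: Above the threshold.** Apply Theorem 5.3 to $e^{-y}/(1-e^{-1})$, which is bounded by $2$.

**Step 4: At the threshold.** Now $\rho=1$. Let the demand density be proportional to $1+\chi/2$ on $[0,N]$. Since $|\chi|\le1$ and $\chi(t+1)=-\chi(t)$, the normalizing constant is $N+O(1)$. For large $N$, the density lies in $[1/(3N),2/N]$, and $z^*=\alpha N+O(1)$. Furthermore,
$$\kappa(z)=\gamma\sum_{i\le z}(-1)^i\mu_i+O(1/N)=\frac{\gamma z}{2N}\int_0^1\chi^2+O(1/N).$$

For a constant $\eta>0$, take $L=\lfloor z^*-\eta\sqrt N\rfloor$ and $\theta_i=\tau\min\{i,L+2k\}$. Lemma B.1 applies, and the error in (13) is $O(1/N+q^{2(L-z)})$. By (12), there are constants $K,c_3>0$, independent of $\eta$, such that for large $N$ some $z_1\in[L-K-2,L-K]$ has $\Delta(z_1)\le-c_3$.

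The upper bound on the density gives $R^*(z_1)-R^*(z^*)\le\eta^2+o(1)$. With $\eta^2=c_3/2$, we obtain
$$\widetilde R(z_1)\le R^*(z^*)-c_3/2+o(1).$$
By (14), $\widetilde R(z)\ge R^*(z^*)-o(1)$ uniformly for $z\ge z^*-\eta\sqrt N/2$. Every minimizer therefore lies below $z^*-\eta\sqrt N/2$. The lower bound on the density makes its regret at least $\eta^2/24$, which is $\eta^2/(24N)$ in the original units. □

### B.4 Proofs of Theorem 6.1 and Corollary 6.1

**Step 1: The first-order condition.** By Proposition 4.1, $\widetilde R(z)=\int c_z\tilde f$, where
$$\tilde f=w\sum_{i,j}\hat\mu_i(G^{-1})_{ij}B_j$$
is a continuous signed density of mass one. Thus $\widetilde R'(z)=\hat\mu[\Pi_wu_z]-\alpha$, with $u_z=1_{[0,z]}$. This derivative is negative at $0$ and positive at $N$, so all minimizers are stationary points.

**Step 2: Bound the derivative error.** The function $u_z-\sum_{\xi_i\le z}B_i$ is bounded on $[0,N]$ and supported within $k/2$ of $z$. By (2) and (8), the coefficients of $\Pi_wu_z$ are $1_{\xi_i\le z}+O(\rho^{|i-z|})$. Since $\rho<1$, they have bounded total variation, and $\|\Pi_wu_z-u_z\|_1\lesssim1$. Now write
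$$\hat\mu[\Pi_wu_z]-F(z)=(\hat\mu-\mu)[\Pi_wu_z]+\int_0^N(\Pi_wu_z-u_z)(t)\frac{f(t/N)}N\,dt.$$
Summation by parts bounds the first term by $O(\varepsilon)$. The second is $O(\|f\|_\infty/N)$. We may replace $f$ by $f-f_\theta$ in it, because the residual is orthogonal to constants under $w$. These constants depend only on $k$ and $\tau$. Evaluating at $\hat z$ and applying (16) in the original units proves the theorem.

**Step 3: The statistical rate.** Each function $\sum_{i\le j}B_i$ is monotone with values in $[0,1]$. Hence $\varepsilon$ is at most the Kolmogorov distance between the empirical demand law in the cube and $F(\cdot\mid x)$. The population law of the cube is within $O(\ell^{-\beta})$ of $F(\cdot\mid x)$.

Given the number $n_c$ of observations in a cube, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the mean squared sampling error by $O(1/(n_c+1))$. The same order holds trivially for an empty cube. If the cube has probability $p_c>0$, then $\mathbb E[1/(n_c+1)]\le1/((n+1)p_c)$. Averaging over cubes gives $\mathbb E\,\varepsilon^2\lesssim\ell^{-2\beta}+\ell^d/n$, and the corollary follows from the theorem. □

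## C Technical Lemmas

**Lemma C.1 (Conditioning).** *Uniformly in $w\in\mathcal W_\tau$ and $1\le N\le\infty$, the spectrum of $U$ lies in a compact subinterval of $(0,\infty)$. Hence $T_{jj}\asymp1$, and $|(U^{-1})_{ij}|\lesssim\delta^{|i-j|}$ for some $\delta<1$.*

*Proof.* We have $x^\top Ux=\int_0^N(\sum_ix_iw_i^{-1/2}B_i)^2w$. On each cell, the active B-splines are a translate of one fixed polynomial basis, and $w\asymp w_i$. The integral over that cell is thus comparable to the sum of the active $x_i^2$. Each index is active on between one and $k$ cells, which proves the spectral bounds.

The decay estimate is of the type proved by Demko (1977). To obtain it, expand $U^{-1}=C^{-1}\sum_{l\ge0}(\mathrm{Id}-U/C)^l$ for a large constant $C$. The terms decay geometrically in norm, and the $l$th has zero $(i,j)$ entry when $|i-j|>l(k-1)$. □

The *four functions theorem* states that nonnegative functions satisfying $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$ also satisfy $\int f_1\int f_2\le\int f_3\int f_4$. It holds for counting measure on a finite distributive lattice (Ahlswede and Daykin, 1978) and for Lebesgue measure on a box (Karlin and Rinott, 1980).

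The next inequality is known (see Skandera, 2004). We include a short proof.

**Lemma C.2 (Products of Minors).** *If all minors of $M$ are nonnegative, then for increasing tuples of equal length,*
$$M[I,S]\,M[I',S']\le M[I\vee I',S\vee S']\,M[I\wedge I',S\wedge S'].$$

*Proof.* If $M$ is nonnegative and bidiagonal, then $M[I,S]=\prod_aM_{i_as_a}$, so it suffices to consider single entries. For these, the inequality is an equality unless the row and column indices are in opposite strict orders. In that case the left side is zero.

The inequality passes to matrix products by the Cauchy–Binet formula and the four functions theorem on the lattice of increasing tuples. Every square totally nonnegative matrix is a limit of products of nonnegative bidiagonal matrices, by the theorems of Whitney and Loewner (see Fallat and Johnson, 2011). Padding with zeros covers rectangular matrices. □
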